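# How Much Notice Must a Departing Player Give? A Phase Transition in Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized asynchronous multi-player bandits, players enter and leave at arbitrary times and share no clock. Existing regret bounds for this model grow like $\sqrt T$, because players must keep checking whether others have left. We determine how this cost changes when each player privately learns of her own departure $h$ steps ahead.

Fix Bernoulli arms with means $1>\mu_1>\dots>\mu_K>0$. An oblivious adversary schedules $M$ players, at most $m$ at a time, where $2\le m\le K$ and $m\le M\le T/\ln^4T$. Without collision sensing, the optimal regret is
$$M+\min\{\sqrt{MT},\,Tq^h\},\qquad q:=\prod_{k\le m}(1-\mu_k)^{1/m},$$
up to instance-dependent constants and one factor $\log T$. The upper bound uses a known lower bound on $\mu_K$ and the better of two tunings. The lower bound holds even if the means are known.

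For fixed $M$, the regret exponent therefore stays at $1/2$ until $h=\frac12\log_{1/q}T$. It then falls linearly, and the regret is logarithmic from $h=\log_{1/q}T$ on. With collision sensing, two steps of notice give regret $O(M\log T)$, whereas no notice forces $\Omega(\sqrt{MT})$.

## 1 Introduction

In a multi-player multi-armed bandit (MP-MAB), several players repeatedly choose among $K$ arms with unknown mean rewards. Players who choose the same arm collide and earn nothing. The standard application is spectrum access, where arms are channels and players are radios.

When all players start together and stay until the end, decentralization costs little. Players can exchange information through deliberate collisions and obtain logarithmic regret (Boursier and Perchet, 2019). Logarithmic regret remains possible when a collision looks exactly like a zero reward (Lugosi and Mehrabian, 2018; Huang et al., 2022).

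Real devices come and go. Rosenski et al. (2016) handle this by periodic restarts on a shared clock. Boursier and Perchet (2019) remove the clock and keep logarithmic regret, provided nobody leaves early. Fan et al. (2025) allow arbitrary arrivals and departures without a clock. Their algorithm ACE uses collision sensing and has regret $O(\sqrt{T\log T}+\log T/\Delta^2)$. The first term pays for repeatedly testing whether occupied arms have been released.

This raises the question of what it takes to recover logarithmic regret when players leave. A device often knows shortly beforehand that it will stop, because its queue or battery is nearly empty. We ask how much of this private knowledge is necessary and sufficient. Appendix A discusses further related work.

### 1.1 Our Contribution

We add one parameter to the model of Fan et al. (2025): each player knows that her last $h$ pulls are her last. She cannot postpone her departure, and she can affect others only by pulling arms. The case $h=0$ with collision sensing is their model.

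The natural use of notice is to collide with another player before leaving, as in Tibrewal et al. (2019). Two difficulties arise.

1. **Chance imitates the signal.** Without collision sensing, a departing player can only cause a run of zeros. Such runs also occur naturally, and each investigation costs reward.
2. **The signal can be lost.** Its recipient may be leaving too, or the players may be in the middle of reorganizing. A single lost signal can cost linear regret.

We propose **Rotate and Sign Off (RSO)**. Players rotate through the best arms, which balances their rates of false signals. A player who stops rotating, for any reason, signals the next one, so the news travels around the cycle.

We also prove a lower bound for all algorithms. For distinct Bernoulli means without sensing, it matches the better of two tunings of RSO within one logarithmic factor when $m\le M\le T/\ln^4T$.

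| | Shared clock | Sensing | Departures | Regret |
|---|---|---|---|---|
| Rosenski et al. (2016) | Yes | Yes | No notice | $\tilde O(\sqrt{MT})$ |
| Boursier and Perchet (2019) | No | No | None | $O(\log T)$ |
| Fan et al. (2025) | No | Yes | No notice | $O(M\sqrt{T\log T})$ |
| Corollary 1 | No | Yes | Notice $h\ge2$ | $O(M\log T)$ |
| Corollary 2 | No | No | Any notice $h$ | $\tilde\Theta(M+\min\{\sqrt{MT},Tq^h\})$ |

*Instance-dependent constants are omitted. The last row assumes a known lower bound on $\mu_K$ and $m\le M\le T/\ln^4T$.*

## 2 Preliminaries

There are $T\ge2$ steps and $K$ Bernoulli arms. We index the arms so that $1>\mu_1>\dots>\mu_K>0$. The players share labels for the arms but do not know this order.

Player $j\in[M]$ is active from step $T^j_{\rm start}$ to step $T^j_{\rm end}$. This *schedule* is arbitrary but fixed before play. Let $m_t$ be the number of players active at step $t$.

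An active player pulls an arm $\pi^j(t)$ and receives $r^j(t)=X^j(t)(1-\eta^j(t))$. Here $X^j(t)$ is an independent Bernoulli$(\mu_{\pi^j(t)})$ draw, and $\eta^j(t)$ indicates that another player pulled the same arm. *With sensing* she observes $r^j(t)$ and $\eta^j(t)$. *Without sensing* she observes only $r^j(t)$.

All players run the same algorithm with private randomness. They know $T$ and $K$, but not the global time. The regret is
$$R(T):=\sum_{t\le T}\sum_{k\le m_t}\mu_k-\mathbb E\Big[\sum_{t\le T}\ \sum_{j\text{ active at }t}r^j(t)\Big].$$

**Assumption 1.** The players know a number $m$ with $2\le m\le K$ such that $m_t\le m$ for all $t$.

**Definition 1.** Player $j$ has *notice $h$* if she is told how many steps she has left at the start of step $\max\{T^j_{\rm start},T^j_{\rm end}-h+1\}$. If $h=0$, she is never told.

Set $\mu_{K+1}:=0$ and
$$\Delta:=\min_{k\le m}(\mu_k-\mu_{k+1}),\qquad q_k:=1-\mu_k,\qquad q:=(q_1\cdots q_m)^{1/m}.$$

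An *ack* is an observation proving that the player was alone on her arm. It is $\eta^j(t)=0$ with sensing and $r^j(t)=1$ without.

**Assumption 2 (upper bounds only).** Without sensing, the players know some $\alpha\in(0,\mu_K]$. With sensing, we set $\alpha:=1$.

In both cases a collision-free pull gives an ack with probability at least $\alpha$.

## 3 Algorithm

RSO alternates between two phases. In the exploration phase, one player ranks the arms and announces a list. In the exploitation phase, the players rotate through that list.

### 3.1 Notations

Fix any commonly labelled arm $o$, called the *control arm*. Define
$$Q:=2\Big\lceil\frac{10K\ln(KT)}{\alpha}\Big\rceil,\qquad L:=KQ,\qquad H:=\Big\lceil\frac{18}{\alpha}\Big\rceil L,$$
$$D:=K^2,\qquad F:=(2D+8)L+H,\qquad B:=F+11KL.$$
The algorithm has two integer parameters: a farewell length $g\in[2,Q/2]$ and a timeout $P\ge1$. We write times globally, but every rule uses only time differences.

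A *window* is a set of $L$ consecutive steps. It is *clear* for a player if it contains:

- an ack of hers on $o$; and
- for every arm $k\ne o$, every $n\le K$ and every residue class modulo $n$, an ack of hers on $k$ at a step in that class.

A player is *ready* at step $u$ if she was idle, as defined next, throughout $(u-B,u]$, and every window in that interval is clear for her.

### 3.2 Exploration Phase

**Idle players.** An idle player pulls a uniformly random arm at each step. A player is idle on arrival, and she discards her records whenever she becomes idle again. Three rules apply.

- **(I1) Lead.** If she is ready at $u$ and has acks on $o$ at $u-1$ and $u$, she becomes a *leader* at $u+1$.
- **(I2) Read.** Suppose she is ready at $u$, has an ack on $o$ at $u$, and has none on $o$ in $(u,u+L]$. Staying idle, she reads bits $i=1,\dots,D+1$. Bit $i$ is 1 exactly when she has no ack on $o$ in $[u+(2i+1)L,\,u+(2i+2)L)$. If bit $D+1$ is 1 and the other bits encode a nonempty list of distinct arms, she becomes a *candidate* with that list at step $v:=u+(2D+5)L$.
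- **(I3) Knock.** If she has been idle for the last $B$ steps and some arm gave her no ack in them, she pulls one such arm for $3L$ steps. She then becomes idle again.

No other rule can fire during a reading. Indeed, she has recent acks on every arm, and she is no longer ready at any further ack on $o$ during the reading.

**The leader learns.** A leader alternates between $o$ and a uniformly random arm, starting with $o$. Let $Y_k(s)$ be her total reward from arm $k$ in her first $s$ random pulls. She stops at the first $s\ge B$ for which distinct arms $a_1,\dots,a_m$ satisfy
$$Y_{a_i}(s)-Y_k(s)>\sqrt{sQ}\qquad\text{for all }i\le m,\ k\notin\{a_1,\dots,a_i\}.\tag{1}$$
She then draws $n$ uniformly from $[m]$, as a guess of the number of active players.

**The leader broadcasts.** She encodes $(a_1,\dots,a_n)$ in $D$ bits. From the next step $b$, she sends slots $0,\dots,D+1$, each of length $2L$. Slots $0$ and $D+1$ carry a 1, and the others carry the encoding.

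In a 1-slot she always pulls $o$. In a 0-slot she alternates as before, starting with $o$. Write
$$b^+:=b+(2D+4)L,\qquad z:=b+F.$$
At step $v:=b^+$ she becomes a candidate herself.

**Remark 1.** A leader pulls $o$ at least once in any two consecutive steps. By (I1), there is never more than one leader. This lock adapts the DoubleSelection idea of Fan et al. (2025).

### 3.3 Exploitation Phase

A list $(a_1,\dots,a_n)$ defines $n$ *tracks*. Each track moves one position along the list per step, cyclically. The *successor* of a track is one position ahead of it, and its *predecessor* is one position behind.

**Joining.** A candidate pulls uniformly at random during $[v,v+L)$. After her first ack on a listed arm, she becomes a *member* and follows the track that was on that arm. If she gets no such ack, she becomes idle.

**Probing.** A member *watches* from step $v+2L$ on. Her first $H$ watching steps are her *probation*. Suppose that $n\ge2$ and that, during probation,

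- her track is at $a_1$,
- her previous step gave an ack, and
- she has made fewer than $2Q$ probes.

Then she *probes*: she pulls $a_n$, where her predecessor should be. All her other pulls are *track pulls*.

**Leaving the track.** A member quits as soon as one of the following holds.

- **(E1)** $n\ge2$, and her last $g$ watching steps gave no ack.
- **(E2)** $n\ge2$, and either a probe gives an ack or probation ends with fewer than $2Q$ probes.
- **(E3)** For some arm, her last $3Q$ track pulls of it while watching gave no ack.
- **(E4)** Step $v+F+P$ is reached.
- **(E5)** She knows that she has at most $g$ steps left.

After quitting she gives a *farewell*: she follows the successor track for $g$ steps. If she is still active afterwards, she becomes idle.

**Remark 2.** Without sensing, a player who stays on arm $m$ sees $g$ given steps all fail with probability $q_m^g$. Rotation replaces $q_m$ by the smaller geometric mean $q$. Theorem 2 shows that this base cannot be improved.

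## 4 Theoretical Analysis

Let $\rho:=q^{g-m}$ without sensing and $\rho:=0$ with sensing.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\rho\le(2KB)^{-2}$. For every schedule in which all but $S$ of the $M$ players have notice at least $g$, RSO satisfies
$$R(T)=O\!\left(\frac{m^2K^4\ln(KT)}{\alpha^2\Delta^2}\Big(M+\frac TP+mT\rho\Big)+mSP\right),$$
where the hidden constant is absolute.

**Theorem 2.** Fix the means and $2\le m\le K$. There is $c>0$ such that the following holds for all $m\le M\le T$ and $h\ge0$. Without sensing, every algorithm has a schedule of at most $M$ players, at most $m$ at a time and all with notice $h$, on which
$$R(T)\ge c\,\Psi,\qquad \Psi:=M+\min\{\sqrt{MT},\,Tq^h\}.$$
With sensing and $h=0$, some such schedule gives $R(T)\ge c\sqrt{MT}$. Both statements hold even if the algorithm knows the means and $M$.

Theorem 2 is proved in Appendix C. We now derive Theorem 1 from four lemmas, which are proved in Appendix B. That appendix defines a stopping time $\zeta$, the first failure of certain concentration bounds, with $\Pr[\zeta\le T]\le1/(KT)$. The lemmas concern the steps before $\zeta$.

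Call a candidate *genuine* if, for some broadcast whose slots $0,\dots,D$ were completed, she holds its list and has $v\in[b^+,b^++L)$. The genuine candidates of one broadcast form a *ring*. A ring is *over* once it has no present or future candidates, members or farewells.

**Lemma 1.** The following hold under any schedule and any notice.

1. Every candidate is genuine, and every ring is over before the next leader takes office.
2. While a player leads, all others are idle. If she broadcasts from step $b$, nobody knocks in $[b,z]$.
3. Learning takes at most $W_0:=2B+\lceil60K^2Q/\Delta^2\rceil$ steps, and the announced list is $(1,\dots,n)$.

*Mark* the last $g$ steps of every player. For each of the $S$ players with short notice, also mark the $P+B$ steps after she leaves. Cutting the unmarked steps at arrivals gives at most $2M+1$ *quiet intervals*. The set of active players is constant on each.

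Call a step *stable* if nobody is active, or if the active players are exactly the holders of all tracks of a ring that has reached its step $z$. By Lemma 1, stable steps have zero regret.

**Lemma 2.** Suppose $[t,t+Kg]$ lies in a quiet interval, and a ring with $z\le t$ has a vacant track at step $t$. Then the ring is over by step $t+Kg$.

**Lemma 3.** Suppose a leader takes office in a quiet interval and draws $n=m_t$. Then the following hold as far as that interval extends.

1. All active players are members by step $b^++2L$.
2. The first exit is caused by (E1) or (E4).
3. Given the history up to her draw, an exit occurs by step $z$ with probability at most $1/2$.

**Lemma 4.** Let $W:=2W_0+8B$, and condition on the history before any step of a quiet interval. With probability at least $1/(4m)$, within $W$ steps a stable step occurs, the interval ends, or $\zeta$ occurs.

**Proof of Theorem 1.** Let $U$ count the unstable steps in quiet intervals before $\zeta$. A step costs at most $m$, so
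$$R(T)\le\underbrace{m\big(Mg+S(P+B)\big)}_{\text{marked steps}}+\underbrace{m\,\mathbb E[U]}_{\text{reorganization}}+\underbrace{mT\Pr[\zeta\le T]}_{\le\,1}.\tag{2}$$

A maximal unstable stretch within a quiet interval begins at a stopping time. By Lemma 4, its conditional expected length is at most $4mW$. It remains to count these stretches.

Each one begins either with its interval or at the end of a stable stretch. A ring gives at most one stable stretch per interval. By Lemma 1, at most one ring alive in the interval has a leader who took office before the interval. By Lemma 3, the stable stretch of any other ring can end inside the interval only through (E4) or (E1).

Rings are disjoint in time, so at most $T/P$ of them end through (E4).

Suppose instead that such a stretch ends through (E1). Probation finishes before $z-L$, and $g\le L$. So some member was alone on her track for $g$ consecutive steps without an ack. With sensing this is impossible. Without sensing, for a given starting step and track, it has probability at most
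$$(q_1\cdots q_n)^{\lfloor g/n\rfloor}\le q^{n\lfloor g/n\rfloor}\le\rho,$$
since $q_1<\dots<q_m$. The expected number of such endings is therefore at most $mT\rho$. Hence
$$\mathbb E[U]\le4mW\big(2(2M+1)+T/P+mT\rho\big).$$
Substituting this and $g\le B\le W=O(K^4\ln(KT)/(\alpha^2\Delta^2))$ into (2) proves the theorem. ∎

**Corollary 1.** Suppose Assumption 1 holds, players have sensing, and every player has notice at least 2. Then RSO with $g=2$ and $P=T$ has regret
$$O\big(m^2K^4M\ln(KT)/\Delta^2\big).$$
It needs no knowledge of $M$ or of the means.

This is Theorem 1 with $\rho=S=0$ and $\alpha=1$.

**Corollary 2.** Consider the model without sensing under Assumptions 1 and 2. Let every player have notice $h$, and let $m\le M\le T/\ln^4T$. Then one of the tunings
$$\text{(A)}\ \ g=\min\{\max\{h,2\},Q/2\},\ P=T,\qquad\qquad\text{(B)}\ \ g=Q/2,\ P=\big\lceil\sqrt{T\ln T/M}\big\rceil$$
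has regret at most $C\,\Psi\ln T$ on every schedule. The constant $C$ depends only on the means, $m$ and $\alpha$.

**Proof.** Bounded values of $T$ are absorbed into $C$. If $g=Q/2$, then $\rho\le e^{-\alpha Q/4}\le(KT)^{-10}$. Since $B=O(\ln T)$, the condition on $\rho$ then holds for large $T$.

If $Tq^h\ge\sqrt{MT/\ln T}$, use (B). Theorem 1 with $S\le M$ gives $O(M\ln T+\sqrt{MT\ln T})=O(\Psi\ln T)$.

Otherwise $q^h\le(\ln T)^{-5/2}$. For large $T$ this gives $h\ge2$, and (A) satisfies the condition on $\rho$. Theorem 1 with $S=0$ gives $O((M+Tq^h)\ln T)=O(\Psi\ln T)$. ∎

**Remark 3 (the phase transition).** In the setting of Corollary 2, fix $M\ge m$ and let $h=\lceil\beta\log_{1/q}T\rceil$. Together with Theorem 2, the corollary gives the following.

| Notice | Optimal regret |
|---|---|
| $0\le\beta\le1/2$ | $\tilde\Theta(\sqrt T)$ |
| $1/2<\beta<1$ | $\tilde\Theta(T^{1-\beta})$ |
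| $\beta\ge1$ | $O(\log T)$ |

The last row also covers players who know their lifetimes on arrival.

**Remark 4 (occasional crashes).** In either logarithmic regime, suppose up to $S\ge2$ players get no notice, with $S$ known. Taking $P=\lceil\sqrt{T\ln T/S}\rceil$ adds $O(\sqrt{ST\ln T})$ to the regret. For $S\le T$, Theorem 2 with $h=0$, $m=2$ and $M=S$ shows that $\Omega(\sqrt{ST})$ is unavoidable.

## 5 Conclusion

For fixed arms with distinct means, polynomial regret in asynchronous MP-MAB comes from departures that cannot be signalled reliably. Two steps of notice remove it when collisions are observed. Otherwise the threshold is $\log_{1/q}T$, and we have determined the regret exponent for every shorter notice.

Several points remain open. The bounds in Corollary 2 and Theorem 2 differ by a factor $\log T$, and choosing between the two tunings requires comparing $Tq^h$ with $\sqrt{MT/\ln T}$. We have not optimized the dependence on $K$ and $\Delta$. We also do not settle the case of exactly one step of notice with sensing.

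## Appendix A. Related Work

**Changing populations.** The closest use of announced departures is by Tibrewal et al. (2019). They obtain logarithmic regret in a phased protocol that requires a leaving player to signal every other player. In our model the adversary fixes the departure time and only $h$ pulls are available. In addition, the recipient may be leaving too, and collisions may be unobservable.

Trinh and Combes (2021) study departures without sensing experimentally. Richard et al. (2023) treat random activations with centralized learning. Chen et al. (2026) study unannounced arrivals and departures in stable matching. Boursier and Perchet (2024) survey the area.

**Borrowed tools.** Joining a track is a form of Musical Chairs, and the timeout plays the role of a periodic restart. Both come from Rosenski et al. (2016). Boursier and Perchet (2019) use cyclic hopping and send bits by prolonged jamming. They also use the fact that uniformly random players scale all means by a common factor.

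A logarithmic threshold for locating a pattern sent at an unknown time is known in frame synchronization (Chandar et al., 2008). Here the receivers also choose their channels and compete for the good ones, which produces the geometric mean. They can also pay to probe, which produces the $\sqrt{MT}$ cap. Our lower bound uses the standard second-moment method for mixtures (see Addario-Berry et al., 2010).

## Appendix B. Proofs of the Lemmas

### B.1 Concentration

Each pull is either *random*, meaning uniform on $[K]$, or *fixed* by the past. An arm is *open* at a step if no fixed pull is made on it. For each player, consider the following families of *opportunities*.

- **(a)** For each arm $k$, each $n\le K$ and each residue class modulo $n$: steps in that class at which she pulls at random and $k$ is open. A success is an ack on $k$.
- **(b)** Steps at which she is a candidate and some listed arm is open. A success is an ack on a listed arm.
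- **(c)** For each arm $k$: her track pulls of $k$ that meet no other fixed pull. A success is an ack.
- **(d)** Her probes that meet no other fixed pull. A success is an ack.

Whether a step is an opportunity is determined before it is played. Since $(1-1/K)^{K-1}\ge1/e$, the conditional success probability is at least $\alpha/(eK)$. In (c) and (d) it is at least $\alpha/e$.

Let $\zeta$ be the first step at which one of the following fails.

- **(G1)** Any $Q$ consecutive opportunities of one family contain a success.
- **(G2)** Any $\lceil14Q/\alpha\rceil$ consecutive opportunities of one family of type (c) contain at least $2Q$ successes.
- **(G3)** For every leader and all $s,k,\ell$, the difference $Y_k(s)-Y_\ell(s)$ is within $\sqrt{sQ}$ of the sum of the conditional means of its increments.

There are at most $KT$ pairs consisting of a step and a player active at it. Fix one as a starting point. Then:

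- (G1) fails with probability at most $2K^3e^{-\alpha Q/(eK)}\le2K^3(KT)^{-7}$;
- (G2) fails with probability at most $Ke^{-0.9Q}$, by a Chernoff bound for a dominated binomial of mean at least $5Q$;
- (G3) fails with probability at most $2K^2Te^{-Q/2}$, by the Azuma–Hoeffding inequality.

Since $Q\ge40\ln(KT)$, a union bound gives $\Pr[\zeta\le T]\le1/(KT)$.

### B.2 Three facts

Call a step *calm* if nobody is knocking, holding a track, giving a farewell or sending a 1-slot.

**Fact 1.** A calm window $[t,t+L)$ is clear for everyone who is idle throughout it. Consequently, no knock starts in $[t+L,t+B]$.

*Proof.* Arm $o$ is open at least every other step, and all other arms are always open. Each requirement for being clear thus has at least $Q$ opportunities, and (G1) applies. A player starting a knock in the stated range would have been idle throughout the window. She would then have an ack on every arm in her last $B$ steps, contrary to (I3). ∎

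**Fact 2.** At most $K$ knocks start in any $B$ consecutive steps.

*Proof.* Each knocker was idle for the $B$ steps before her knock. So the knockers are distinct, and all were active just before the first of these knocks. ∎

**Fact 3.** Suppose an interval of $8KL$ steps has no members or farewells, and its 1-slot steps lie within $L$ consecutive steps. Then it contains a calm window.

*Proof.* Since $8KL+3L\le B$, at most $K$ knocks meet the interval. Removing at most $K+1$ stretches of length at most $3L$ leaves at least $(5K-3)L$ calm steps in at most $K+2$ pieces. One piece has length at least $L$. ∎

### B.3 Proof of Lemma 1

Leaders do not overlap, and learning lasts at least $2B$ steps. Broadcasts therefore start at least $2B$ steps apart.

**Claim.** Suppose all candidates up to step $u$ are genuine. Suppose also that some player is ready at $u$ and has an ack on $o$ at $u$. Then every broadcast begun by step $u$ has ended before $u$, its ring (if any) is over, and nobody knocks in $[u,u+F+2L]$.

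*Proof.* Consider first a broadcast starting at $b\in(u-B,u]$. Its leader cannot have been present through step $\min\{u,b+L-1\}$. Otherwise she would have prevented either the ack at $u$ or the window $[b,b+L)$ from being clear. So this broadcast was cut off before $u$, after fewer than $L$ steps, and it has no ring.

Every other broadcast begun by $u$ has $z\le t_1:=u-B+F$. After step $z$, a member makes only track pulls. If $n\ge2$, she blocks some arm other than $o$ on a whole residue class modulo $n$. If $n=1$, she blocks one arm at every step. The window $[t_1,t_1+L)$ is clear for the ready player, so nobody holds a track throughout it. All these rings are thus over before $t_1+2L$.

By Fact 3, the $8KL$ steps starting at $t_1+2L$ contain a calm window. These steps end before $u-3KL+2L\le u-4L$. By Fact 1, no knock starts in $[u-4L,u+F+2L]$. Earlier knocks end before $u$. ∎

**Candidates are genuine.** A leader who becomes a candidate is genuine by definition. For readers we use induction on $v$. Consider a reader whose reading was triggered at step $u$.

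By the Claim and the induction hypothesis, any ring active in $[u,v)$ comes from a broadcast begun after $u$. Such a ring starts after step $u+(2D+4)L$. Hence the only steps of $(u,u+(2D+4)L]$ that are not calm belong to 1-slots of a broadcast begun after $u$.

The window $(u,u+L]$ is not clear for her, so it is not calm. A broadcast therefore starts at some $b\in(u,u+L]$, and no other starts during her reading. It follows that her $i$-th reading window lies inside slot $i$, and that $v\in[b^+,b^++L)$.

She reads bit $D+1$ as 1, so that window is not calm, and the leader reached slot $D+1$. In the earlier slots, a 1 prevents all acks on $o$, while a 0 produces one by Fact 1. So she reads the correct list.

**The leader is undisturbed.** Suppose a leader takes office at $u+1$. The Claim applies at $u$, so all earlier rings are over. This completes item 1.

The candidates of her own ring start at $b^+$ or later, so only knocks remain to be excluded. There are none in $[u,u+F+2L]$. Suppose the first later knock starts at step $t$, either during her learning or in $[b,z]$. Then $[t-F-L,t-F)$ is a calm window within her learning period. This contradicts Fact 1 and proves item 2.

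**Learning is correct.** All other players pull at random while she learns. So the conditional means in (G3) sum to $(\mu_k-\mu_\ell)\Gamma_s/K$, where
$$\Gamma_s:=\sum_t(1-1/K)^{m_t-1}\ge s/e$$
and the sum runs over the steps of her first $s$ random pulls. By (G3), condition (1) forces $a_i=i$ for all $i\le m$. The condition holds once $s\Delta/(eK)>2\sqrt{sQ}$, that is, once $s>4e^2K^2Q/\Delta^2$. This gives item 3. ∎

### B.4 Proof of Lemma 2

Suppose a former member of the ring has departed with short notice. Then more than $P+B$ steps have passed since, and (E4) has already ended the ring. We may therefore assume this has not happened. By (E5), every player who has held a track for a step then gives a full farewell when she quits.

All joining ends before $b^++2L$, and all probes come at or after that step. Joining requires an ack, so no track has two holders at once. A track that is vacant at or after $b^++2L$ stays vacant. The case $n=1$ is now immediate, so let $n\ge2$.

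Let $j$ be a member who survives probation. We claim that her predecessor track was held when she began to watch.

Suppose not. By Lemma 1, the only fixed pulls that can meet her probes are farewells onto that track. Farewells already under way finish within $g$ steps, and at most one more can start later. So at least $2Q-2g\ge Q$ of her probes are opportunities of type (d). By (G1), one gives an ack, and she quits by (E2). This contradiction proves the claim.

Her predecessor's farewell therefore takes place while $j$ is watching. At each of its $g$ steps, $j$ either collides on her own track or probes. A probe with an ack triggers (E2). Otherwise she has $g$ consecutive steps without an ack, which triggers (E1).

So if a track is vacant at a step $t'\ge z$, its successor is vacant at $t'+g$. All tracks are vacant by $t+(n-1)g$, and the last farewell ends within $g$ more steps. ∎

### B.5 Proof of Lemma 3

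By Lemma 1, the learning period is calm, and it lasts at least $2B$ steps. Every other player is thus ready at her last ack on $o$ before $b$, which lies in $[b-L,b)$. She reads the broadcast and becomes a candidate.

Each candidate faces only $n-1$ other players, so some listed arm is always open. By (G1) for family (b), everyone joins. This proves item 1.

Until the first exit, every probe collides with the predecessor, and each member is hit by at most $2Q$ probes. Among any $3Q$ consecutive watched track pulls of one arm, at least $Q$ are then opportunities of type (c). So (E3) does not fire.

Let $n\ge2$. In her first $H-1$ steps of probation, a member visits arm $n$ at least $18Q/\alpha-1$ times. At most $2Q$ of these visits meet a probe. By (G2), at least $2Q$ of them give an ack. Each such ack is followed by a probe until she has made $2Q$. So (E2) does not fire. Rule (E5) fires only at marked steps, and item 2 follows.

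Rule (E4) fires after $z$, so for item 3 it remains to consider (E1), with $n\ge2$.

*With sensing.* Collisions occur only at probes. The member who is probed at one step is the only member whose track is at arm 1 at the next step. She has just missed an ack, so she does not probe. Two consecutive steps therefore never both contain a collision. Since $g\ge2$, (E1) does not fire.

*Without sensing.* In a run of $g$ steps without an ack, only the first can be the member's own probe. During the other $g-1$ steps she follows her track, and she is alone whenever her arm is not $n$. For a given member and starting step, the probability of such a run is at most
$$(q_1\cdots q_{n-1})^{\lfloor(g-1)/n\rfloor}\le q^{(n-1)(g-n)/n}\le q^{(g-m)/2}=\sqrt\rho.$$
Here $g>m$, because $\rho<1$. A union bound over at most $K$ members and $B$ starting steps gives $KB\sqrt\rho\le1/2$. ∎

### B.6 Proof of Lemma 4

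Start at step $t$. Reaching a stable step, the end of the interval or $\zeta$ counts as success, so we follow the process while none of these occurs.

We first show that, with probability at least $1/2$, success occurs or a new leader takes office by step $t_1+6B$, where $t_1:=t+W_0+F$. Suppose no new leader has yet appeared. By step $t_1$, any broadcast has ended and any remaining ring has reached its step $z$.

**Step 1: the old ring ends.** Suppose a ring stays full throughout $[t_1,t_1+2B+6L]$. These steps are not stable, so some active player is outside the ring. She is idle or knocking, and she gets no ack on arm 1. She therefore starts a knock in $[t_1+B,t_1+2B+3L]$.

By Fact 2, at most $2K$ knocks meet the preceding $B$ steps. So every unlisted arm was open in at least $B-6KL\ge Q$ of them, and by (G1) she has an ack on each. Her knock is thus on a listed arm.

Every member visits that arm at least $3Q$ times during the knock and quits by (E3). This contradicts the ring staying full. Hence a vacancy appears, and by Lemma 2 the ring is over by $t_2:=t_1+3B$.

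**Step 2: a leader appears.** While there is no leader, Facts 3 and 1 exclude new knocks after $t_2+8KL$. So everyone is idle from $t_2+B$ on and ready from $t_2+2B$ on.

In each following pair of steps, a given player has two acks on $o$ with probability at least $(\alpha/(eK))^2$. Since $B\ge H\ge360K^2/\alpha^2$, a leader appears by $t_2+3B$ with probability at least $1/2$.

**Step 3: her ring becomes stable.** The new leader draws $n=m_t$ with probability $1/m$. By Lemma 3, her step $z$ is then stable with probability at least $1/2$.

The total time is at most $2(W_0+F)+6B<W$, and the probability of success is at least $1/(4m)$. ∎

## Appendix C. Proof of Theorem 2

Constants in this appendix depend only on the means and $m$. Given the pulls, the expected regret of each step is nonnegative, so we may discard steps. The case $h=0$ is treated with or without sensing, and then $q^h=1$.

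### C.1 Reduction to one group

Two players who enter an empty system together, with equal lifetimes, draw their first arms independently from the same distribution. They collide with probability at least $1/K$. Scheduling $\lfloor M/2\rfloor$ such pairs in succession gives regret $\Omega(M)$.

Now let $N:=\lfloor M/m\rfloor$ and $\tau:=\lfloor T/N\rfloor$. If $\tau$ is below a fixed constant, or if $\tau q^h<1$, then $\Psi=O(M)$ and we are done. So assume that $\tau$ is large and $h\le\log_{1/q}\tau$.

Use $N$ disjoint segments of length $\tau$, each with $m$ new players. Play in one segment does not affect the others. It therefore suffices to force regret $\Omega(\min\{\sqrt\tau,\tau q^h\})$ in one segment.

### C.2 Low regret forces predictable paths

In the *reference schedule*, all $m$ players stay for the whole segment. Call a step *perfect* if they occupy arms $1,\dots,m$. Any other step costs at least $\Delta$. Put
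$$w:=\lfloor\sqrt\tau\rfloor,\qquad \varepsilon:=\frac{\mu_m}{600m}\min\{1,wq^h\}.$$
The first half of the segment contains at least $\tau/(3w)$ disjoint blocks of length $w$, and nobody receives notice there.

If each block contains an imperfect step with probability at least $\varepsilon$, the regret is at least $\Delta\varepsilon\tau/(3w)$, as required. Otherwise, fix a block for which this probability is below $\varepsilon$, and number its steps $1,\dots,w$.

Let $\mathcal G$ consist of the history before the block and all players' internal random bits. By Markov's inequality, with probability at least $1/2$, the conditional probability of an imperfect step given $\mathcal G$ is at most $2\varepsilon$. Condition on such a value of $\mathcal G$.

Give each player her own independent table of reward draws. Her *solo path* $Z^j$ is the sequence of arms she would pull in the block if she had no collision and no notice. The solo paths are independent. The block is perfect exactly when they form a permutation of $[m]$ at every step.

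On that event, $Z^j$ is determined by the other paths. By independence, there is a deterministic path $x^j$ with
$$\Pr[Z^j\ne x^j]\le2\varepsilon.\tag{3}$$
Since $2(m+1)\varepsilon<1$, with positive probability the block is perfect and $Z^j=x^j$ for all $j$. Hence $x^1_t,\dots,x^m_t$ form a permutation of $[m]$ for every $t$.

### C.3 Some player is hard to warn and needs the warning

For $1\le s\le w-h-1$, let $I_s:=\{s+1,\dots,s+h\}$. If $h\ge1$, call $s$ *weak* for $j$ when
$$\prod_{t\in I_s}q_{x^j_t}\ge q^h.\tag{4}$$
The product of the left sides over all $j$ equals $q^{mh}$, so every $s$ is weak for someone. If $h=0$, call $s$ weak for $j$ when $x^j_{s+1}\ne1$. Again every $s$ is weak for someone.

Fix a player $j$ with at least $w/(2m)$ weak values, and write $x:=x^j$. Let $\mathcal S$ be her first $\lceil w/(8m)\rceil$ weak values and $\mathcal S'$ her last $\lceil w/(8m)\rceil$. Since $h=O(\ln\tau)$, we have $\max\mathcal S+h\le\min\mathcal S'$ for large $\tau$.

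Let $\kappa:=1-\ln q/\ln q_1$, which lies in $(0,1)$ because $q_1<q<1$. If $h\ge1$, then (4) implies that $x_t\ne1$ for at least $\kappa h$ steps of each weak $I_s$. Each step lies in at most $h$ of these sets. Summing over $\mathcal S'$ gives
$$\big|\{t>s+h:\ x_t\ne1\}\big|\ge\frac{\kappa w}{8m}\qquad\text{for every }s\in\mathcal S.\tag{5}$$
For $h=0$, (5) follows directly from the definition of weak values.

### C.4 The warning goes unnoticed

In the *alternative schedule* $(j,s)$, everyone except $j$ leaves after step $s+h$ of the block. Play agrees with the reference schedule through step $s$.

Define a *hybrid* process by ignoring collisions in steps $1,\dots,s$ and following the alternative afterwards. Under the common reward tables, the hybrid and the alternative differ with probability at most $2\varepsilon$.

Record the rewards of $j$ in the block, stopping just before her first pull that differs from $x$. Let $\mathbb Q$ be the law of this record in solo play, and let $\mathbb Q_s$ be its law in the hybrid. Let $E$ be the event that she deviates from $x$ during the block. It is determined by the record, and $\mathbb Q(E)\le2\varepsilon$ by (3).

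Outside $I_s$, her next recorded reward is conditionally Bernoulli$(\mu_{x_t})$ under both laws. Inside $I_s$, its conditional probability of being 1 under $\mathbb Q_s$ is at most $\mu_{x_t}$, whatever the departing players do. Therefore
$$\Lambda_s:=\frac{d\mathbb Q_s}{d\mathbb Q}=\prod_{t\in I_s}\lambda_{s,t},\qquad 0\le\lambda_{s,t}\le\frac1{q_{x_t}},$$
where $\lambda_{s,t}$ is the one-step likelihood ratio. We set it to 1 after the record stops and after histories of $\mathbb Q_s$-probability zero. Under $\mathbb Q$, each factor has conditional mean 1.

Let $s\le s'$ belong to $\mathcal S$. In the product $\Lambda_s\Lambda_{s'}$, bound $\lambda_{s,t}$ by $1/q_{x_t}$ for $t\in I_s\cap I_{s'}$. The remaining factors belong to distinct steps, so their product has mean 1. Thus
$$\mathbb E_{\mathbb Q}[\Lambda_s\Lambda_{s'}]\le\prod_{t\in I_s\cap I_{s'}}\frac1{q_{x_t}}\le1+q^{-h}q_m^{\,s'-s}.$$
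For the last inequality, the product is 1 if the two sets are disjoint. Otherwise, use (4) together with $q_{x_t}\le q_m$ on the $s'-s$ steps of $I_s\setminus I_{s'}$.

Let $\bar\Lambda$ be the average of $\Lambda_s$ over $\mathcal S$. Summing the geometric series gives
$$\mathbb E_{\mathbb Q}[\bar\Lambda^2]\le1+\frac{2q^{-h}}{\mu_m|\mathcal S|}\le1+\frac{16m}{\mu_m\,wq^h}.$$
By the Cauchy–Schwarz inequality and the choice of $\varepsilon$,
$$\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\mathbb Q_s(E)=\mathbb E_{\mathbb Q}[\bar\Lambda\mathbf 1_E]\le\sqrt{2\varepsilon\,\mathbb E_{\mathbb Q}[\bar\Lambda^2]}\le\sqrt{\frac{34}{600}}<\frac14.$$

So, on average over $s\in\mathcal S$, player $j$ follows $x$ throughout the block in the alternative with probability at least $3/4-2\varepsilon\ge1/2$. She is alone after step $s+h$. By (5), following $x$ then costs at least $\Delta\kappa w/(8m)$.

### C.5 Fixing the schedule in advance

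The player $j$ and the set $\mathcal S$ depend on $\mathcal G$, whereas the schedule must be fixed before play. So draw a pair uniformly from $[m]\times[w]$, independently of everything else, and use its alternative schedule. The law of $\mathcal G$ is the same for all pairs.

For each value of $\mathcal G$ considered above, the drawn pair lies in $\{j\}\times\mathcal S$ with probability at least $1/(8m^2)$. The expected regret is therefore at least
$$\frac12\cdot\frac1{8m^2}\cdot\frac12\cdot\frac{\Delta\kappa w}{8m}=\Omega(\sqrt\tau).$$
Some fixed pair attains this bound, which completes the claim for one segment.

Summing over the $N$ segments gives regret $\Omega(\min\{\sqrt{MT},Tq^h\})$. The worse of this schedule and the schedule of pairs from C.1 has regret $\Omega(\Psi)$. ∎
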